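# A Short Regret Proof for Bandits with Partially Observable Confounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Tennenholtz, Shalit, Mannor and Efroni (2021). It states that offline data revealing $L$ of $d$ context coordinates lets a $K$-armed linear contextual bandit achieve regret $\widetilde O\big((1+f_{B1})(d-L)\sqrt{KT}\big)$. We analyze the same algorithm with the same confidence radius. One potential, controlled by one scalar inequality, accounts for noise, regularization and constraint error together. The proof uses no matrix concentration or perturbation theory, and it imports no result on bandits or self-normalized processes. It also recovers the stated leading constant.

## 1 Introduction

Logged data often omits some of the information on which the logged decisions were based. A hospital may release treatments and outcomes, for instance, while withholding patient attributes that influenced both. Tennenholtz et al. (2021), henceforth TSME, showed that such data still helps a learner who sees full contexts online. The data imposes $L$ linear constraints on the parameter of each arm. Their algorithm estimates these constraints over episodes of doubling length and runs OFUL in the remaining $d-L$ dimensions.

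The proof of their main result, Theorem 2, splits the regression error into noise, regularization and constraint error, and treats each separately. It passes through seven lemmas. It also imports the self-normalized bound for vector martingales, two elliptical potential lemmas and the matrix Bernstein inequality.

Our proof rests on one observation: **the regression error does not need to be split.** Its squared norm changes in each round by an explicit quadratic in the scalar noise, and the constraint error only shifts the coefficients of that quadratic. Moreover, the estimated constraint matrix matters only through its action on the true parameter, so a single vector average has to concentrate.

Our main contribution is the resulting proof, given in full in Appendices B–D. Its only martingale tool is Ville's inequality. The same potential also bounds the cumulative prediction error, which yields the leading constant 3 that TSME state but that their calculation does not reach. Finally, we show that a restriction used in their proof, $d-L\ge2$, cannot be dropped without enlarging the bonus.

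## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_V^2=z^TVz$, and $M^\dagger$ for the Moore–Penrose inverse. As in TSME, $O(\cdot)$ hides logarithmic factors, and $\widetilde O(\cdot)$ keeps the leading dependence on $d,K,T$. Let $1\le L<d$ and $m=d-L$. A vector $x\in\mathbb R^d$ has an observed block $x^{\mathrm o}\in\mathbb R^L$ and a hidden block $x^{\mathrm h}\in\mathbb R^m$.

**Setup.** There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner sees a context $x_t$ and queries the behavior policy for an action $a_t^b\sim\pi_b(x_t)$. The pairs $(x_t,a_t^b)$ are i.i.d. The learner then plays $a_t$ and receives $r_t=\langle x_t,w^*_{a_t}\rangle+\eta_t$. We assume
$$\|x_t\|\le S_x,\qquad \|w_a^*\|\le S_w,\qquad \mathbb E[e^{c\eta_t}\mid F_{t-1}]\le e^{c^2\sigma^2/2}\quad(c\in\mathbb R),$$
where $S_x,S_w,\sigma>0$, and $F_{t-1}$ contains the past together with $x_t,a_t^b,a_t$. The regret is
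$$\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\max_a\langle x_t,w_a^*-w^*_{a_t}\rangle .$$

Let $p_a=\mathbb P(a^b=a)>0$, and let $R_{11}(a),R_{12}(a),R_{22}(a)$ be the blocks of $\mathbb E[xx^T\mid a^b=a]$, with $R_{11}(a)$ invertible. The offline data consists of triples $(x^{\mathrm o},a^b,r)$ generated by $\pi_b$. Following TSME, we take it to be unlimited. It therefore reveals $p_a$, $R_{11}(a)$ and the regression coefficient
$$b_a=R_{11}(a)^{-1}\mathbb E[x^{\mathrm o}r\mid a^b=a]=\big(I_L,\ R_{11}(a)^{-1}R_{12}(a)\big)w_a^*. \tag{1}$$
The second equality follows by substituting the reward model.

**The algorithm of TSME.** Fix $\lambda>0$, $\delta\in(0,1)$ and an optimism parameter $\alpha$. Let $N=\lceil\log_2T\rceil$ be the number of episodes, which TSME write as $\log T$. Put
$$\delta_0=\frac{\delta}{2KN}\le\frac14,\qquad \iota=\log\frac1{\delta_0},\qquad \ell_t=\log\frac{1+tS_x^2/\lambda}{\delta_0},\qquad \kappa_a=\frac1{p_a\lambda_{\min}(R_{11}(a))}.$$
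Let $f_{B1},f_{B2}$ be any numbers with
$$f_{B1}\ge\max_a\sqrt{2p_a}\,\kappa_aS_x\big(\operatorname{tr}R_{11}(a)\operatorname{tr}R_{22}(a)\big)^{1/4},\qquad f_{B2}\ge\sqrt{8\iota}\,\max_a\kappa_aS_x^2 .$$
TSME specify these quantities up to constants and logarithms, and without the factor $\sqrt{p_a}\le1$, so their choice is covered. The confidence radius is
$$\rho_{n,t}=\alpha\Big(\sqrt\lambda S_w+(\sigma+\epsilon_n)\sqrt{m\ell_t}\Big),\qquad \epsilon_n=S_xS_w\big(f_{B1}+2^{-n/2}f_{B2}\big).$$

Round 1 is played arbitrarily and supplies the first query. Episode $n\in\{0,\dots,N-1\}$ consists of rounds $2^n+1,\dots,\min(2^{n+1},T)$. We renumber these as $t=1,\dots,\tau_n$, where $\tau_n\le2^n$.

> **Algorithm 1 (episode $n$).**
>
> 1. For each arm, compute from the first $2^n$ queries of the whole run
> $$\hat R_{12}(a)=\frac1{2^n}\sum_{i\le2^n}\frac{\mathbb 1\{a_i^b=a\}}{p_a}x_i^{\mathrm o}(x_i^{\mathrm h})^T,\qquad \hat M_a=\big(I_L,\ R_{11}(a)^{-1}\hat R_{12}(a)\big),\qquad \hat P_a=I-\hat M_a^\dagger\hat M_a .$$
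> 2. In round $t$, with sums over the earlier rounds of this episode in which $a$ was played, set
> $$W_{t,a}=\Big(\hat P_a\big(\lambda I+\textstyle\sum_ix_ix_i^T\big)\hat P_a\Big)^\dagger,\qquad \hat y_{t,a}=\Big\langle x_t,\ \hat M_a^\dagger b_a+W_{t,a}\textstyle\sum_ix_i\big(r_i-\langle x_i,\hat M_a^\dagger b_a\rangle\big)\Big\rangle .$$
> 3. Play an arm that maximizes the index $\hat y_{t,a}+\rho_{n,t}\|x_t\|_{W_{t,a}}$.

We assume $\alpha\ge1$ and $\alpha^2m\ge2$. This includes the case analyzed by TSME, namely $\alpha=1$ and $m\ge2$. Squaring the radius then gives
$$\rho_{n,t}^2\ \ge\ \lambda S_w^2+\sigma^2m\log\Big(1+\frac{tS_x^2}{\lambda m}\Big)+2\iota(\sigma+\epsilon_n)^2. \tag{2}$$

## 3 From Estimated Constraints to Misspecified Regression

Fix an episode $n$ and an arm $a$, and drop the subscript $a$. Since $\hat M$ begins with an identity block, $\hat M\hat M^T\succeq I_L$. Hence $\|\hat M^\dagger\|\le1$, and $\hat P=UU^T$ for some $U\in\mathbb R^{d\times m}$ with orthonormal columns, fixed at the start of the episode. Define
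$$z_t=U^Tx_t,\qquad \theta=U^Tw^*,\qquad v=\hat Mw^*-b,\qquad e_t=\langle x_t,\hat M^\dagger v\rangle .$$
The identity $I=\hat M^\dagger\hat M+UU^T$ gives
$$\langle x_t,w^*\rangle=\langle x_t,\hat M^\dagger b\rangle+\langle z_t,\theta\rangle+e_t .$$

The algorithm is therefore running ridge regression in $\mathbb R^m$ with misspecification $e_t$. To be precise, let $\mathcal I_t$ be the set of rounds $i\le t$ of the episode with $a_i=a$, and put
$$V_t=\lambda I_m+\sum_{i\in\mathcal I_t}z_iz_i^T,\qquad \hat\theta_t=V_t^{-1}\sum_{i\in\mathcal I_t}z_i\big(\langle z_i,\theta\rangle+e_i+\eta_i\big).$$
Then $W_t=(UV_{t-1}U^T)^\dagger=UV_{t-1}^{-1}U^T$, so
$$\hat y_t-\langle x_t,w^*\rangle=\langle z_t,\hat\theta_{t-1}-\theta\rangle-e_t,\qquad \|x_t\|_{W_t}=\|z_t\|_{V_{t-1}^{-1}}. \tag{3}$$

By (1), the vector $v$ is a centered i.i.d. average. This keeps the total squared misspecification of an episode bounded, however long the episode is.

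**Proposition 1 (Constraint Error).** *With probability at least $1-2\delta_0^2$, every round of the episode satisfies*
$$e_t^2\le 2\iota\,\epsilon_n^2/2^n. \tag{4}$$

The proof is in Appendix B.

## 4 Ridge Regression with a Single Potential

For each round $t$, define the following quantities using the arm $a=a_t$ that is played:
$$q_t=\hat y_{t,a}-\langle x_t,w_a^*\rangle,\qquad u_t=\|x_t\|_{W_{t,a}}^2,\qquad s_t=\frac{u_t}{1+u_t},\qquad h_t=\frac{q_t}{1+u_t}.$$
Thus $q_t$ is the prediction error and $u_t$ is the squared width. All four are $F_{t-1}$-measurable.

Playing arm $a$ in round $i$ multiplies the determinant of its design matrix by $1+u_i$. The AM–GM inequality for the eigenvalues then gives
$$\sum_{i\in\mathcal I_t}s_i\ \le\ \sum_{i\in\mathcal I_t}\log\frac1{1-s_i}\ =\ \log\det\frac{V_t}\lambda\ \le\ m\log\Big(1+\frac{tS_x^2}{\lambda m}\Big). \tag{5}$$

Our potential is $\Phi_t=\|\hat\theta_t-\theta\|_{V_t}^2$.

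**Proposition 2 (Confidence and Prediction).** *Fix an episode $n$ and an arm $a$. With probability at least $1-2\delta_0$, inequality (4) holds and, for all $0\le t\le\tau_n$,*
$$\text{(a)}\quad \Phi_t\le\rho_{n,t}^2,\qquad\qquad\text{(b)}\quad \sum_{i\in\mathcal I_t}h_i^2\le9\rho_{n,t}^2 .$$

Appendix C obtains both parts from one inequality, at two values of a free parameter. Part (a) gives optimism and already suffices for the regret rate. Part (b) serves only to sharpen the leading constant.

## 5 Regret with Partially Observable Data

Write
$$\sigma_\epsilon=\sigma+S_xS_wf_{B1},\qquad \rho=\alpha\big(\sqrt\lambda S_w+\sigma_\epsilon\sqrt{m\ell_T}\big),\qquad \Lambda=\log\Big(1+\frac{TS_x^2}{\lambda m}\Big).$$

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le\tfrac83\,\rho\sqrt{KT}\,\big(\sqrt{m\Lambda}+4\big)+R_0,$$
*where*
$$R_0=S_xS_w\Big(\alpha Nf_{B2}\sqrt{Km\ell_T}\,\big(\sqrt{m\Lambda}+4\big)+2NKm\Lambda+2\Big).$$
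*In particular, for constant $\alpha$, the regret is $\widetilde O\big((1+f_{B1})(d-L)\sqrt{KT}\big)$.*

**Corollary 1 (Theorem 2 of TSME).** *Let $\alpha=1$, $d-L\ge2$ and $\lambda,S_x\ge1$. With probability at least $1-\delta$,*
$$\begin{aligned}\mathrm{Regret}(T)\le{}&3\sqrt{T(d-L)K\log\Big(\lambda+\frac{TS_x^2}{d-L}\Big)}\left(\sigma_\epsilon\sqrt{(d-L)\log\frac{1+TS_x^2/\lambda}{\delta/(2KN)}}+\sqrt\lambda S_w\right)\\&+O\big((d-L)\sqrt KS_xS_wf_{B2}\big).\end{aligned}$$

Both results are proved in Appendix D.

The side conditions of the corollary are absent from the statement in TSME but present in their proof. That proof takes $\alpha=1$. Its Lemma 8 assumes block dimensions at least 2 and norm bounds at least 1. It also discards the term $-2\log\det(\lambda I)$ from the elliptical potential lemma, which requires $\lambda\ge1$. Theorem 1 holds for all $\lambda,S_x>0$, and it covers $d-L=1$ with $\alpha=\sqrt2$. Appendix E shows that the displayed bound can fail when $d-L=1$ and $\alpha=1$.

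## 6 Related Work

The model, the algorithm, identity (1) and the decomposition in Section 3 are due to TSME, who build on OFUL (Abbasi-Yadkori et al., 2011). We know of no other published proof of their theorem. Later work on biased offline data, such as Han et al. (2026), treats different models.

The closest technique is the analysis of misspecified linear bandits (Lattimore et al., 2020; Zanette et al., 2020). The projection argument of Zanette et al. would shorten TSME's treatment of the constraint error, and this is the simplest route we can assemble from earlier work. It still needs the three-way split, the multivariate self-normalized bound and a separate bias lemma. Dasarathy et al. (2026) use that same split for epoch-wise regression with partially observed actions. Here a single recursion and a one-dimensional Gaussian integral replace all three steps. We keep optimism and the determinant calculation (5), which is the core of the elliptical potential lemma.

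Our ingredients are classical, and the contribution is their combination. The recursion for the least squares error goes back to Lai and Wei (1982) and was used for bandits by Dani et al. (2008). Lemma 1 in Appendix C is a one-step form of the method of mixtures (de la Peña et al., 2004). Its free parameter acts like the temperature in tempered likelihood ratios (see Kirschner et al., 2025). Abbasi-Yadkori et al. (2012) relate cumulative prediction error to confidence sets. The hyperbolic cosine argument in Appendix B is that of Pinelis and Sakhanenko (1985) and Pinelis (1994).

## 7 Discussion and Future Work

**The leading constant.** TSME reach the constant 3 by bounding $\sum_{n<\log_2T}2^{n/2}$ by $\sqrt{2T}$, whereas this sum equals $(1+\sqrt2)(\sqrt T-1)$. Paying two confidence widths per round, as they do, then gives a factor $2(1+\sqrt2)>3$. Proposition 2(b) lets us pay only one. Corollary 1 absorbs bounded horizons into its $O(\cdot)$ term at the cost of a very large absolute constant, so Theorem 1 is the form to use numerically.

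**A smaller radius.** The episode bound (9) below uses only (2) and the monotonicity of the radius in $t$. Choosing the radius with equality in (2) improves the leading term to $\widetilde O\big((m+f_{B1}\sqrt m)\sqrt{KT}\big)$. This agrees with the known $\sqrt m$ cost of misspecification.

**Future Work.** The recursion needs the subspace to stay fixed within an episode. It would be useful to extend it to constraints that are updated in every round.

---

## Appendix A: Overview

Appendices B and C prove the two propositions, and Appendix D deduces the regret bounds. Appendix E gives a counterexample and is not part of the proof.

We use Ville's inequality: if $(X_t)$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P(\sup_tX_t\ge1/\gamma)\le\gamma$ for every $\gamma>0$.

## Appendix B: Proof of Proposition 1

Let $j=2^n$. By (1), $v=\frac1j\sum_{i\le j}D_i$, where $D_i=Z_i-\mathbb EZ_i$ and
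$$Z_i=\frac{\mathbb 1\{a_i^b=a\}}{p_a}\,R_{11}(a)^{-1}x_i^{\mathrm o}\,\big\langle x_i^{\mathrm h},(w^*)^{\mathrm h}\big\rangle .$$
The $Z_i$ are i.i.d. Using $\|x^{\mathrm o}\|\|x^{\mathrm h}\|\le S_x^2/2$ and Cauchy–Schwarz,
$$\|D_i\|\le C:=\kappa_aS_wS_x^2,\qquad \mathbb E\|D_i\|^2\le\mathbb E\|Z_i\|^2\le\nu:=\tfrac12p_a\kappa_a^2S_w^2S_x^2\sqrt{\operatorname{tr}R_{11}(a)\operatorname{tr}R_{22}(a)} .$$

Consider the smooth function $\varphi(y)=\cosh\|y\|$. Its Hessian has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, both at most $\varphi(y)$. Over a distance of at most $1/2$, $\varphi$ grows by a factor of at most $e^{1/2}<2$. Taylor's theorem therefore gives
$$\varphi(y+y')\le\varphi(y)\big(1+\|y'\|^2\big)+\langle\nabla\varphi(y),y'\rangle\qquad\text{for }\|y'\|\le\tfrac12 .$$

Take $0<\omega\le1/(2C)$ and add the centered vectors $\omega D_i$ one at a time. The gradient terms have mean zero, so
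$$\mathbb E\cosh(\omega j\|v\|)\le(1+\omega^2\nu)^j\le e^{j\omega^2\nu}.$$
By Markov's inequality, $\omega j\|v\|\le j\omega^2\nu+2\iota$ except with probability $2e^{-2\iota}=2\delta_0^2$. The choice $1/\omega=2C+\sqrt{j\nu/(2\iota)}$ turns this into
$$\|v\|\le\sqrt{\frac{2\iota}j}\Big(2\sqrt\nu+C\sqrt{\frac{8\iota}j}\Big)\le\sqrt{\frac{2\iota}j}\;\frac{\epsilon_n}{S_x}.$$
Finally, $|e_t|\le S_x\|v\|$ because $\|\hat M^\dagger\|\le1$. ∎

## Appendix C: Proof of Proposition 2

### C.1 A Scalar Inequality

**Lemma 1 (Quadratics in the Noise).** *Let $s_i\in[0,1)$ and $c_i\in\mathbb R$ be $F_{i-1}$-measurable. Fix $k\ge1$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, for all $t$,*
$$\sum_{i\le t}\Big(s_i\eta_i^2+2c_i\eta_i-\frac{c_i^2}{k-s_i}-\sigma^2\log\frac1{1-s_i}\Big)\le2k\sigma^2\log\frac1\gamma .$$

*Proof.* Dividing $\eta_i$ and $c_i$ by $\sigma$, we may assume $\sigma=1$. Condition on $F_{i-1}$, drop the index, and let $G$ be an independent standard Gaussian. Then
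$$\mathbb E\,e^{(s\eta^2+2c\eta)/(2k)}=\mathbb E\,e^{\eta\,(G\sqrt{s/k}+c/k)}\le\mathbb E\,e^{(G\sqrt{s/k}+c/k)^2/2}=\Big(1-\frac sk\Big)^{-1/2}\exp\frac{c^2}{2k(k-s)} .$$
The equalities are Gaussian integrals, and the inequality is subgaussianity for fixed $G$. Bernoulli's inequality gives $(1-s/k)^{-1/2}\le(1-s)^{-1/(2k)}$. Hence the exponential of $1/(2k)$ times the sum in the lemma is a supermartingale, and Ville's inequality applies. ∎

### C.2 The Potential

Let $g_t=V_t(\hat\theta_t-\theta)$, so that $\Phi_t=g_t^TV_t^{-1}g_t$ and $\Phi_0=\lambda\|\theta\|^2\le\lambda S_w^2$. Nothing changes in rounds with $a_t\ne a$.

If $a_t=a$, then $g_t=g_{t-1}+\xi z_t$ with $\xi=\eta_t+e_t$. By (3), $\psi:=z_t^TV_{t-1}^{-1}g_{t-1}=q_t+e_t$. The Sherman–Morrison formula
$$V_t^{-1}=V_{t-1}^{-1}-\frac{V_{t-1}^{-1}z_tz_t^TV_{t-1}^{-1}}{1+u_t}$$
gives
$$\Phi_t-\Phi_{t-1}=2\xi\psi+\xi^2u_t-\frac{(\psi+\xi u_t)^2}{1+u_t}=\xi^2-\frac{(\xi-\psi)^2}{1+u_t}.$$
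Since $\xi-\psi=\eta_t-q_t$, this is
$$\Phi_t-\Phi_{t-1}=s_t\eta_t^2+2(h_t+e_t)\eta_t+e_t^2-\frac{h_t^2}{1-s_t}. \tag{6}$$

Sum (6) and apply Lemma 1 with $c_i=h_i+e_i$, taking both coefficients to be zero when $a_i\neq a$. The coefficients are predictable because $\hat M$ is fixed before the episode starts. Using (5), we find that with probability at least $1-\gamma$, for all $t$,
$$\Phi_t\le\lambda S_w^2+\sigma^2m\log\Big(1+\frac{tS_x^2}{\lambda m}\Big)+2k\sigma^2\log\frac1\gamma+\sum_{i\in\mathcal I_t}A_i, \tag{7}$$
where
$$A_i=e_i^2+\frac{(h_i+e_i)^2}{k-s_i}-\frac{h_i^2}{1-s_i}.$$

We now intersect with the event (4), on which $\sum_ie_i^2\le2\iota\epsilon_n^2$. We bound $A_i$ by Cauchy–Schwarz in the form $\frac{(h+e)^2}{y+y'}\le\frac{h^2}y+\frac{e^2}{y'}$ for $y,y'>0$.

*Claim (a).* Take $k=1+\epsilon_n/\sigma$ and $\gamma=\delta_0$. With $y=1-s_i$ and $y'=\epsilon_n/\sigma$, we get $A_i\le(1+\sigma/\epsilon_n)e_i^2$. The last two terms of (7) then total at most
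$$2\iota(\sigma^2+\sigma\epsilon_n)+2\iota(\epsilon_n^2+\sigma\epsilon_n)=2\iota(\sigma+\epsilon_n)^2 .$$
By (2), $\Phi_t\le\rho_{n,t}^2$.

*Claim (b).* Take $k=2$ and $\gamma=\delta_0^{3/2}$. With $y=\frac32-s_i$ and $y'=\frac12$, we get $A_i\le3e_i^2-\frac13h_i^2$, because $\frac1{1-s}-\frac1{3/2-s}\ge\frac13$ on $[0,1)$. Since $\Phi_t\ge0$, inequalities (7) and (2) give
$$\frac13\sum_{i\in\mathcal I_t}h_i^2\le\lambda S_w^2+\sigma^2m\log\Big(1+\frac{tS_x^2}{\lambda m}\Big)+6\iota(\sigma^2+\epsilon_n^2)\le3\rho_{n,t}^2 .$$

The total failure probability is at most $2\delta_0^2+\delta_0+\delta_0^{3/2}\le2\delta_0$, as $\delta_0\le\frac14$. ∎

## Appendix D: Proofs of the Regret Bounds

### D.1 Proof of Theorem 1

With probability at least $1-2KN\delta_0=1-\delta$, the conclusions of Proposition 2 hold for all episodes and arms. We work on this event. Fix an episode and write $\rho_n=\rho_{n,T}$.

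By (4) and (2), every arm has $|e_t|\le\rho_n/\sqrt{\tau_n}$. By (3), part (a) and Cauchy–Schwarz, the index of the optimal arm is at least its mean reward minus $\rho_n/\sqrt{\tau_n}$. The index of the played arm is at most its mean reward plus $q_t+\rho_n\sqrt{u_t}$. Since the played arm has the largest index,
$$\Delta_t\le q_t+\rho_n\sqrt{u_t}+\rho_n/\sqrt{\tau_n}.$$

We also have $\Delta_t\le2S_xS_w$. Average these two bounds with weights $1-s_t$ and $s_t$. As $(1-s_t)q_t=h_t$ and $(1-s_t)\sqrt{u_t}\le\sqrt{s_t}$,
$$\Delta_t\le h_t+\rho_n\sqrt{s_t}+\rho_n/\sqrt{\tau_n}+2S_xS_w\,s_t. \tag{8}$$

Summing part (b) and (5) over the arms gives $\sum_th_t^2\le9K\rho_n^2$ and $\sum_ts_t\le Km\Lambda$. By (8) and Cauchy–Schwarz,
$$\sum_{t\le\tau_n}\Delta_t\le\rho_n\sqrt{K\tau_n}\,\big(\sqrt{m\Lambda}+4\big)+2S_xS_wKm\Lambda. \tag{9}$$

It remains to add up the episodes. Since $\tau_n\le2^n$,
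$$\rho_n\sqrt{\tau_n}\le\rho\sqrt{\tau_n}+\alpha S_xS_wf_{B2}\sqrt{m\ell_T}.$$
With $J=2^{N-1}$, a geometric sum and Cauchy–Schwarz give
$$\sum_n\sqrt{\tau_n}\le(1+\sqrt2)\sqrt J+\sqrt{T-J}\le\sqrt{(4+2\sqrt2)\,T}\le\tfrac83\sqrt T .$$
Summing (9), and adding $2S_xS_w$ for round 1, proves the theorem. ∎

### D.2 Proof of Corollary 1

Some arm has $p_a\le1/K$, and $\lambda_{\min}(R_{11}(a))\le S_x^2$. Hence $f_{B2}\ge K$, and so $R_0=O(m\sqrt KS_xS_wf_{B2})$.

Let $\Lambda_0=\log(\lambda+TS_x^2/m)=\Lambda+\log\lambda\ge\Lambda$. If $m\Lambda_0\ge32^2$, then $\frac83(\sqrt{m\Lambda}+4)\le3\sqrt{m\Lambda_0}$, and Theorem 1 gives the claim.

Otherwise, $\log(1+T)\le m\log(1+T/m)\le m\Lambda_0<32^2$. Then $T$ is at most an absolute constant, and the trivial bound $2S_xS_wT$ lies within the $O(\cdot)$ term. ∎

## Appendix E: The Case of One Hidden Covariate

We show that the bound of Corollary 1 can fail when $m=1$ and $\alpha=1$.

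Take $d=K=2$ and $L=\lambda=S_x=S_w=1$. Let the contexts be uniform on $\{(1,0),(0,1)\}$, let $\pi_b$ be uniform, and set $w_1^*=(0,1)$ and $w_2^*=0$. Arm 1 has independent $\mathcal N(0,\sigma^2)$ noise, and arm 2 is noiseless. Then $\hat M_a=(1,0)$ and $b_a=0$, so only rounds with context $(0,1)$ affect the regressions.

Let $T=2^N\to\infty$ with $\delta=T^{-3}$ and $\sigma=T^{1/4}$. The values of $f_{B1},f_{B2}$ prescribed by TSME are polylogarithmic in $T$. Thus every radius is at most some $\bar\rho=(2+o(1))\sigma\sqrt{\log T}$, and the claimed regret bound is $T^{3/4+o(1)}$.

Draw in advance the noise for the first three pulls of arm 1 at context $(0,1)$ in the last episode, and call its sum $\zeta\sim\mathcal N(0,3\sigma^2)$. After those pulls, the index of arm 1 at this context is at most $(3+\zeta)/4+\bar\rho/2$. The index of arm 2 there is always positive. So if $\zeta\le-2\bar\rho-3$, there is no fourth such pull. This event has probability
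$$\exp\Big(-(1+o(1))\frac{4\bar\rho^2}{6\sigma^2}\Big)=T^{-8/3+o(1)}.$$

Independently, with probability at least $1/2$, the context $(0,1)$ occurs at least $T/4$ times in the last episode. For large $T$, the regret is therefore at least $T/4-3$ with probability greater than $\delta$. ∎
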